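\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\T{{\rm T}}
\def\epsilon{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Recurrence Relations and Nearly Optimal\\ Products of Plane Rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a power of $\ln\ln(1/\epsilon)$, how many plane rotations
are needed in the worst case to diagonalize a real self-adjoint $n\times n$
matrix of fixed bandwidth, to relative precision $\epsilon$ in the spectral
norm. For $\exp(-n^{1/4})\le\epsilon\le1/10$ and $m=\min(n,1/\epsilon)$,
the number lies between $c\,n\ln m$ and $C\,n\,(\ln m)\,(\ln\ln(1/\epsilon))^6$.
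In particular, when $\epsilon$ is a fixed negative power of $n$, the normalized
transform associated with any family of orthonormal polynomials can be applied
in place, by $O(n\,(\ln n)\,(\ln\ln n)^6)$ precomputed rotations, with an error
of at most $\epsilon$ divided by the relative gap between the nodes.
The lower bound concerns products of rotations only, and the upper bound
excludes the cost of finding the rotations.
\end{abstract}

\section{Introduction}

Besides being fast, the Fast Fourier Transform can be arranged as a sequence of
plane rotations. In that form it overwrites its input, and never changes the
norm of the data. The present paper asks how far these properties extend to the
transforms associated with recurrence relations.

Tygert~\cite{tygert} observed that the analysis and synthesis of series of
weighted orthonormal polynomials amount, up to a diagonal scaling, to applying
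$U$ and $U^\T$, where the columns of $U$ are normalized eigenvectors of a
tridiagonal real self-adjoint $n\times n$ matrix $T$. Using the
divide-and-conquer method of~\cite{cuppen,gu95}, he obtained the precision
$\epsilon\|T\|/\delta_T$, where $\delta_T$ is the least distance between two
eigenvalues, at a cost proportional to
\begin{equation}\label{old}
n\,(\ln n)\,(\ln(1/\epsilon))^3 .
\end{equation}
After precomputation, the exponent $3$ becomes $2$.

We say that $T$ has bandwidth $w$ when $T_{j,k}=0$ for $|j-k|>w$. We denote by
$R_w(n,\epsilon)$ the least $L$ such that, for every real self-adjoint
$n\times n$ matrix $T$ of bandwidth $w$, there are a diagonal matrix $\Lambda$
and a product $Q$ of at most $L$ plane rotations of $\mathbb R^n$ with
$\|Q^\T TQ-\Lambda\|\le\epsilon\|T\|$. Theorems~\ref{upper} and~\ref{lower}
below show that, for fixed $w\ge1$ and $\exp(-n^{1/4})\le\epsilon\le1/10$,
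\begin{equation}\label{main}
c\,n\ln m\;\le\;R_w(n,\epsilon)\;\le\;C\,n\,(\ln m)\,(\ln\ln(1/\epsilon))^6,
\qquad m=\min(n,1/\epsilon).
\end{equation}
Thus, apart from iterated logarithms, a product of precomputed rotations needs
exactly one of the four logarithmic factors in~(\ref{old}), namely the smallest.

The upper bound rests on three observations:
\begin{enumerate}
\item Up to an error $\epsilon$, local rotations cut a band matrix into
independent pieces whose order is a power of $1/\epsilon$.
\item Up to an error $\epsilon$, a rank-one update of order $s$ reduces to a
rank-one update of about half the order, together with rank-two updates whose
order is a power of $\ln(s/\epsilon)$.
\item An update of order $k$ and bounded rank can be diagonalized exactly by
$O(k\ln^6 2k)$ rotations, if these may borrow, and then restore, other
coordinates.
\end{enumerate}

We now compare~(\ref{main}) with earlier work. The one-dimensional multipole
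method of~\cite{dutt} lowers the cost of applying $U$ to about
$n\,(\ln n)\ln(1/\epsilon)$. Since $\delta_T\le2\|T\|/(n-1)$, the precision
$\epsilon\|T\|/\delta_T$ is informative only for $\epsilon=O(1/n)$, where that
cost is at least of order $n\ln^2n$. The algorithm of~\cite{dhr} takes
$O(n\ln^2n)$ operations in exact arithmetic, but has no general guarantee of
stability. Neither method yields a product of rotations. The QR algorithm with
exact shifts yields $O(n^2)$ rotations. Shorter products have been sought
numerically~\cite{frerix,magoarou}, but we have not found in the literature a
subquadratic bound valid for all tridiagonal matrices.

Several of our tools are borrowed. The idea of using fast polynomial arithmetic
inside a multipole method, to replace $\ln(1/\epsilon)$ with a power of its
logarithm, appears in~\cite{prt}. The first observation adapts a device from the
theory of almost commuting matrices~\cite{davidson,hastings}. The bases behind
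the second resemble those of~\cite{abcr}. The lower bound uses Ailon's matrix
entropy~\cite{ailon}. We credit other sources where we use them.

Our constants are large, and we make no claim of practical efficiency, nor any
claim about the cost of the precomputation. Section~\ref{prelims} collects
preliminaries and proves the third observation. Section~\ref{fast} proves the
other two, and with them the upper bound. Section~\ref{lowersec} proves the lower
bound.

\section{Preliminaries}\label{prelims}

All matrices are real, $\|\cdot\|$ is the Euclidean or spectral norm,
$\|\cdot\|_F$ is the Frobenius norm, and $e_1,e_2,\dots$ are the coordinate
vectors. Constants denoted by $C$ or implied by $O$ may depend on the bandwidth
$w$ and on the rank $r$, when these occur, and on nothing else.

\subsection{Rotations and classical facts}\label{facts}

A {\it rotation} is an orthogonal matrix which differs from the identity only in
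a principal submatrix of order at most $2$. Exchanges and sign changes are thus
rotations. Any $j$ orthonormal vectors in $\mathbb R^s$ are the first columns of
a product of $O(js)$ rotations. The products of at most $L$ rotations of
$\mathbb R^s$ form a compact set.

We say that an orthogonal matrix $Q$ {\it $\delta$-diagonalizes} $A$ when
$\|Q^\T AQ-\Lambda\|\le\delta$ for some diagonal $\Lambda$. We say that $Q$ has
{\it cost $L$ in dimension $N$} when some matrix $Q\oplus I$ of order at most
$N$ is a product of at most $L$ rotations. The additional coordinates are
restored, whatever they contain. Hence, in any space of dimension at least $N$,
we can apply $Q$ to any chosen coordinates with $L$ rotations.

We use the following standard facts; see~\cite{parlett} for the first three and
\cite{gu94} for the converse in the second, which is due to L\"owner.
\begin{enumerate}
\item (Weyl.) The sorted eigenvalues of self-adjoint matrices $A$ and $B$ differ
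by at most $\|A-B\|$.
\item (Interlacing.) An interval containing $j$ eigenvalues of a diagonal matrix
$X$ contains at most $j+1$ eigenvalues of $X+zz^\T$. If $X$ has entries
$x_1<\dots<x_s$ and no entry of $z$ vanishes, then the eigenvalues $y_j$ of
$X+zz^\T$ satisfy
\begin{equation}\label{interlace}
x_1<y_1<x_2<\dots<x_s<y_s .
\end{equation}
Conversely, any numbers satisfying~(\ref{interlace}) arise from some real $z$.
\item (Lanczos.) If $X$ is diagonal with distinct entries and no entry of $u$
vanishes, then there is an orthogonal $Z$, with first column $u/\|u\|$, such that
$Z^\T XZ$ is tridiagonal with no zero on its subdiagonal. Every such tridiagonal
matrix has simple eigenvalues, and its eigenvectors have nonzero first entries.
\item (Jackson.) A function with Lipschitz constant $1$ on $[-1,1]$ lies within
$C/d$ of a polynomial of degree at most $d$, for every $d\ge1$.
\item If $f$ has Lipschitz constant $1$ and $A$, $B$ are self-adjoint, then
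$\|f(A)-f(B)\|_F\le\|A-B\|_F$. Indeed,
$u^\T(f(A)-f(B))v=(f(\lambda)-f(\mu))\,u^\T v$ whenever $Au=\lambda u$ and
$Bv=\mu v$.
\end{enumerate}

\subsection{Circuits with little cancellation}\label{circuits}

This subsection shows how to apply Cauchy-like matrices exactly, without forming
large quantities that later cancel.

A {\it circuit} is a finite directed acyclic graph with real weights on its
edges, in which at most two edges enter, and at most two leave, each vertex.
Some of the sources are designated as inputs, and some of the sinks, distinct
from these, as outputs. The {\it size} is the number of vertices. The circuit
computes the matrix $A$ whose entry $A_{i,j}$ is the sum, over all paths from
input $j$ to output $i$, of the product of the weights on the path. Replacing
each weight with its absolute value yields the {\it majorant} $A^\#$, which
depends on the circuit. Given circuits for some matrices, we obtain circuits for
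their sums, products, transposes, and submatrices in the obvious ways, and the
majorants undergo the same operations.

Suppose that $h$ is a power of $2$, and $g$ is a fixed polynomial of degree at
most $h$, whose coefficients have absolute sum $|g|_1$. The radix-two FFT,
written in real arithmetic, gives a circuit of size $O(h\ln2h)$ which multiplies
polynomials of degree less than $h$ by $g$. It has $O(\ln2h)$ layers. The
majorant of the layer of pointwise products has column sums $O(|g|_1)$, and
those of the other layers have column sums $O(1)$. The majorant of the whole
circuit therefore has column sums at most
\begin{equation}\label{conv}
(2h)^C\,|g|_1 .
\end{equation}

The first lemma examines the classical algorithms of~\cite{borodin}. Its point
is that the majorant of a monomial depends on its degree, and not on the number
of points.

\begin{lemma}\label{vandermonde}
There is a constant $K\ge1$ with the following property. Suppose that $d$ is a
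power of $2$ and $t_1,\dots,t_d\in[-1,1]$. Define $V_{j,k}=t_j^k$ for
$0\le k<d$, and let the $j$th column of $P$ list the coefficients of
$\prod_{l\ne j}(1-t_lx)$.

Then, $V$ and $P$ have circuits of size $O(d\ln^22d)$ with $V^\#_{j,k}\le K^k$
and $P^\#_{k,j}\le K^d$.
\end{lemma}

\begin{proof}
To evaluate $f=f_0+x^hf_1$ at $2h$ points, where $f_0$ and $f_1$ have degrees
less than $h$, we divide the points into two halves. For each half, we reduce
$f$ modulo the monic polynomial $q$ having those points as zeros, and recur.
Write $1/q=\sum_{l\ge0}a_lx^{-h-l}$. The quotient $g$ is the polynomial part of
$f_1\sum_{l<h}a_lx^{-l}$, and the remainder is $f_0-(gq\bmod x^h)$. Moreover,
\[
|q|_1\le2^h,\qquad
\sum_{l<h}|a_l|\le\sum_{l<h}\binom{h+l-1}{l}\le4^h .
\]
By~(\ref{conv}), the reduction has a circuit of size $O(h\ln2h)$ with majorant
$[\,I\;\;B\,]$, where $B$ has column sums at most $K_0^h$ for a constant
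$K_0\ge1$. The coefficient of $x^k$ passes only through the identity blocks for
as long as $h>k$. Hence $V^\#_{j,k}\le\prod_{h\le k}K_0^h\le K_0^{2k}$, where $h$
runs over powers of $2$.

To apply $P$ to a vector $v$, we form the numerator of $\sum_jv_j/(1-t_jx)$ by
adding fractions along a binary tree. Each step multiplies a numerator of degree
less than $h$ by a fixed denominator $g$ with $|g|_1\le2^h$. After enlarging
$K_0$, (\ref{conv}) bounds the column sums of $P^\#$ by
$\prod_{h<d}K_0^h\le K_0^d$. We take $K=K_0^2$.
\end{proof}

We fix $\eta=1/(4K^2)$. The next lemma shows that a separation by the factor
$\eta$ absorbs the growth allowed by Lemma~\ref{vandermonde}.

\begin{lemma}\label{kernel}
Suppose that $\sigma_1,\dots,\sigma_a,t_1,\dots,t_b\in[-1,1]$, and
$F_{i,j}=1/(1-\eta\sigma_it_j)$.

Then, $F$ has a circuit of size $O((a+b)\ln^2(a+b))$ with $F^\#_{i,j}\le2$.
\end{lemma}

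\begin{proof}
By transposition, we may assume that $b\le a$. Let $d$ be the power of $2$ with
$b\le d<2b$. Pad the list $t$ with zeros to length $d$, and the list $\sigma$ to
a multiple of $d$. Let $V_t$ and $P$ be the matrices of Lemma~\ref{vandermonde}
for $t$. Let $V_\sigma$ have the entries $\sigma_i^k$, $0\le k<d$; we compute its
rows $d$ at a time. Put $q(x)=\prod_l(1-t_lx)$ and $E=\diag(\eta^k)$. The identity
$1/(1-x)=\sum_{k<d}x^k+x^d/(1-x)$ yields
\[
F=V_\sigma EV_t^\T+
\diag\!\left(\frac{(\eta\sigma_i)^d}{q(\eta\sigma_i)}\right)
V_\sigma EP\,\diag(t_j^d).
\]
Since $q(\eta\sigma_i)\ge2^{-d}$, each entry of the resulting majorant is at most
\[
\sum_k(\eta K^2)^k+(2\eta K)^d\sum_k(\eta K)^k\le\frac43+\frac12\cdot\frac43=2 .
\qedhere
\]
\end{proof}

We call a pair of sets of real numbers {\it separated} when, for some $c$ and
some $\rho>0$, one set lies within distance $\rho$ of $c$ and the other lies at
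distance at least $\rho/\eta$ from $c$. The next lemma is a one-dimensional form
of a result of~\cite{abam}, whose random construction we follow.

\begin{lemma}\label{pairs}
Suppose that $S$ is a set of $s$ real numbers.

Then, there is a family of separated pairs of subsets of $S$ such that any two
distinct points lie on opposite sides of exactly one pair, and each point belongs
to $O(\ln2s)$ pairs.
\end{lemma}

\begin{proof}
For $s\le4$, we use pairs of singletons. Otherwise, we change coordinates so that
$[-1,1]$ is a shortest closed interval containing $\lceil s/4\rceil$ points. We
draw $R$ uniformly from $(1,2)$, and call $x$ inner if $|x|<R$ and outer
otherwise. Each of $[-2,0)$ and $[0,2)$ contains fewer than $s/4$ points, so each
class has at most $3s/4$ points. We treat each class recursively.

It remains to separate inner from outer points. One pair consists of all inner
points and all points with $|x|\ge2/\eta$. To each point with $|x|<2/\eta$ we
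assign the number $\phi(x)=\bigl||x|-R\bigr|$, which is almost surely positive,
and the level $\lfloor\log_2\phi(x)\rfloor$. The points of one class and of level
$l$ lie in two intervals of length $2^l$, so we can divide them into $O(1)$ cells
of diameter at most $\eta2^l$. We pair each inner cell of level $l$ with the
outer points of level at most $l$, and each outer cell of level $l$ with the inner
points of level less than $l$. These pairs are separated, since a point of level
$l$ is at distance at least $2^l$ from the other class. They cover each inner and
outer couple once.

At this stage, $x$ joins a number $\nu\le C_1(1+\max(0,-\log_2\phi(x)))$ of pairs,
for a constant $C_1$. The expectation of $2^{\nu/(2C_1)}$ is therefore at most
\[
\sqrt2\left(1+\int_{-1/2}^{1/2}|t|^{-1/2}\,dt\right)<6,
\]
whatever the earlier draws were. The recursion has depth $O(\ln s)$. Hence, if
$\nu(x)$ is the total number of pairs containing $x$, the expectation of
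$\sum_x2^{\nu(x)/(2C_1)}$ is at most $s^C$. Some outcome thus has
$\max_x\nu(x)=O(\ln s)$.
\end{proof}

The last lemma of this subsection assembles the separated pieces.

\begin{lemma}\label{cauchy}
Suppose that $A$ has at most $s$ rows and columns, that $X$ and $Y$ are diagonal
with no eigenvalue of multiplicity greater than $r$, and that
$\rank(XA-AY)\le r$.

Then, $A$ has a circuit of size $O(s\ln^32s)$ with $\|A^\#\|\le C\,\|A\|\ln2s$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{pairs} to the set of all entries $x_i$ of $X$ and $y_j$ of
$Y$. This partitions $A$ into blocks on which the $x_i$ and the $y_j$ are
separated, and blocks on which all $x_i$ and $y_j$ are equal. The latter are at
most $r\times r$; we apply them directly, with majorants of norm at most
$r\|A\|$.

Consider a separated block, say with $|y_j-c|\le\rho$ and $|x_i-c|\ge\rho/\eta$;
the other case is its transpose. Put $\sigma_i=\rho/(\eta(x_i-c))$ and
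$t_j=(y_j-c)/\rho$. On this block, the matrix
\[
B_{i,j}=(1-\eta\sigma_it_j)\,A_{i,j}=\frac{(XA-AY)_{i,j}}{x_i-c}
\]
has rank at most $r$ and norm at most $2\|A\|$. If $\sum_l\beta_lu_lv_l^\T$ is its
singular value decomposition, then the block of $A$ equals
$\sum_l\beta_l\diag(u_l)\,F\,\diag(v_l)$. Lemma~\ref{kernel} provides a circuit
for this sum whose majorant has norm at most $4r\|A\|$.

Each row and each column meets at most $\nu=O(\ln2s)$ blocks, which gives the
size. Summing over the blocks $I\times J$ and using the Cauchy--Schwarz
inequality, we obtain, for any vectors $u$ and $v$,
\[
|u^\T A^\#v|\le4r\|A\|\sum\|u_I\|\,\|v_J\|\le4r\nu\,\|A\|\,\|u\|\,\|v\| .
\qedhere
\]
\end{proof}

\subsection{Exact updates}\label{exactsec}

This subsection converts the preceding circuits into rotations. We put
$N(s)=\lceil C_0\,s\ln^32s\rceil$, where $C_0$ is a sufficiently large constant.

The first conversion needs additional coordinates that are initially zero. Its
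second half is the oblivious amplitude amplification of~\cite{berry}.

\begin{lemma}\label{dilate}
Suppose that $A$ satisfies the hypotheses of Lemma~\ref{cauchy} with $r=4$, and
has orthonormal columns.

Then, there is a product of $O(s\ln^42s)$ rotations of $\mathbb R^{N(s)}$ whose
first columns are those of $A$, padded with zeros.
\end{lemma}

\begin{proof}
Let $A$ be $a\times b$. We take the circuit of Lemma~\ref{cauchy}, and ignore all
edges and vertices that lie on no path of nonzero weight from an input to an
output. Let $\ell$ be the least positive integer for which
$\theta=\pi/(4\ell+2)$ and $\alpha=1/\sin\theta$ satisfy $\alpha>\|A^\#\|$. Then
$\ell=O(\ln2s)$.

There are vectors $p$ and $q$ with positive entries such that
$A^\#p\le\alpha q$ and $(A^\#)^\T q\le\alpha p$ entrywise. Indeed, we obtain
$(q,p)$ by applying $\sum_{k\ge0}(H/\alpha)^k$ to the vector of ones, where $H$
has zero diagonal blocks and off-diagonal blocks $A^\#$ and $(A^\#)^\T$. Let $f_v$
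be the value at the vertex $v$ when the majorant circuit runs on the input $p$.
Let $g_v$ be the value at $v$ when it runs backwards on $q$. Thus
$g_v\le\alpha f_v$ at the inputs, and $f_v\le\alpha g_v$ at the outputs.

We allot one coordinate to each input, each edge, and each output. The
coordinate of an edge from $u$ to $v$ with weight $c$ is written by $u$ and read
by $v$, with the respective coefficients
\[
\sgn(c)\sqrt{|c|\,g_v/g_u}\qquad\text{and}\qquad\sqrt{|c|\,f_u/f_v}\,.
\]
An input $v$ reads its own coordinate with the coefficient
$\sqrt{g_v/(\alpha f_v)}$. An output $v$ writes its own coordinate with the
coefficient $\sqrt{f_v/(\alpha g_v)}$. At each vertex, the reading and the writing
coefficients form two vectors of norm at most $1$. Their outer product $M$ is
therefore a contraction from the coordinates read to the coordinates written. The
isometry $(x,0)\mapsto((I-M^\T M)^{1/2}x,\,Mx)$ extends to an orthogonal matrix
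on these at most four coordinates, which is a product of $O(1)$ rotations.

We apply these matrices in topological order, and then permute the outputs to the
first $a$ positions. Call the product $G$. Along each path, the coefficients
telescope to $1/\alpha$ times the product of the weights. Hence
\[
G(x,0)=\sin\theta\;\xi(x)+\cos\theta\;\zeta(x),\qquad\xi(x)=(Ax,0),
\]
where $\zeta(x)$ vanishes in the first $a$ positions. Since $G$ and $\xi$ are
linear isometries, so is $\zeta$.

The matrix $S_1=(-I_a)\oplus I$ negates $\xi(x)$ and fixes $\zeta(x)$. The matrix
$S_2=G\,(I_b\oplus(-I))\,G^\T$ fixes $G(x,0)$. It negates
$\cos\theta\,\xi(x)-\sin\theta\,\zeta(x)$, since this vector is orthogonal to
$G(x',0)$ for all $x'$. Thus $S_2S_1$ turns the plane of $\zeta(x)$ and $\xi(x)$
through the angle $2\theta$, towards $\xi(x)$. As $(2\ell+1)\theta=\pi/2$, we get
$(S_2S_1)^\ell G(x,0)=\xi(x)$. Each of $G$, $S_1$, and $S_2$ takes
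$O(s\ln^32s)$ rotations.
\end{proof}

Lemma~\ref{dilate} does not control what happens to the remaining columns. The
next lemma uses it only within conjugations, where those columns do not matter.

\begin{lemma}\label{commuting}
Suppose that $D$ is diagonal with $s$ distinct entries, $W$ is orthogonal, and
$\rank(DW-WD)\le3$.

Then, $W$ has cost $O(s\ln^52s)$ in dimension $N(s)$.
\end{lemma}

\begin{proof}
We perform Householder's triangularization. For $j=1,\dots,s$, put
\[
h_j=H_{j-1}\cdots H_1We_j-\sigma_je_j,\qquad H_j=I-2h_jh_j^\T/\|h_j\|^2,
\]
where the sign $\sigma_j$ makes the $j$th entry of $h_j$ nonzero. The earlier
entries of $h_j$ vanish, and $W=H_1\cdots H_s\Sigma$ with
$\Sigma=\diag(\sigma_j)$. Let $E_j$ be the span of $e_1,\dots,e_j$. Since
$h_j-(W-\Sigma)e_j$ is a combination of $h_1,\dots,h_{j-1}$, the vectors
$h_1,\dots,h_j$ span $(W-\Sigma)E_j$. Therefore, for an interval
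$J=\{i+1,\dots,j\}$, the vectors $h_l$ with $l\in J$ span
\[
S_J=(W-\Sigma)E_j\cap E_i^\perp .
\]
Now $D$ commutes with $\Sigma$ and preserves $E_j$ and $E_i^\perp$. If $v\in E_j$
lies in the kernel of $DW-WD$, then $D(W-\Sigma)v=(W-\Sigma)Dv$. Consequently,
$D$ maps a subspace of codimension at most $3$ in $S_J$ into $S_J$.

Let the columns of $V_J$ be an orthonormal basis of $S_J$ for which
$D_J=V_J^\T DV_J$ is diagonal, with $V_J=I$ for the whole interval. Then
$\rank(DV_J-V_JD_J)\le3$. The eigenvalues of $D_J$ have multiplicity at most $4$,
since a larger eigenspace would yield two independent eigenvectors of $D$ for
one eigenvalue. Put $W_J=V_J^\T H_{i+1}\cdots H_jV_J$.

Divide $J$ into consecutive halves $J_1$ and $J_2$, and put $A_l=V_J^\T V_{J_l}$.
The columns of $A_l$ are orthonormal, and
\[
D_JA_l-A_lD_{J_l}=V_J^\T(DV_{J_l}-V_{J_l}D_{J_l})
\]
has rank at most $3$. Let $G_l$ be the matrix which Lemma~\ref{dilate} provides
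for $A_l$. The reflections indexed by $J_l$ preserve $S_{J_l}$ and fix its
orthogonal complement. Hence $W_J$ is the product, for $l=1,2$, of the matrices
$I+A_l(W_{J_l}-I)A_l^\T$. In other words,
\[
W_J\oplus I=G_1\,(W_{J_1}\oplus I)\,G_1^\T\;G_2\,(W_{J_2}\oplus I)\,G_2^\T .
\]
The cost of $W_J$ thus exceeds the sum of the costs of $W_{J_1}$ and $W_{J_2}$ by
$O(|J|\ln^42|J|)$ at most. Finally, $W_J=-1$ when $|J|=1$.
\end{proof}

We can now prove the third observation of the introduction.

\begin{lemma}\label{exact}
Suppose that $X$ is diagonal of order $s$, and $B$ is self-adjoint of rank at
most $r$.

Then, $X+B$ is diagonalized exactly by an orthogonal matrix of cost
$O(s\ln^62s)$ in dimension $N(s)$.
\end{lemma}

\begin{proof}
By adding terms of rank one in turn, and negating the matrix when necessary, we
may assume that $B=zz^\T$. By compactness, we may assume that the entries of $X$
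are distinct and that those of $z$ are nonzero. After sorting, it suffices to
bound the cost of any orthogonal $Q$ with $\rank(XQ-QY)\le1$, where the entries
of the diagonal matrices $X$ and $Y$ satisfy~(\ref{interlace}).

If $s=1$, then $Q=\pm1$. Otherwise, cut both lists after $\lfloor s/2\rfloor$
terms. Each half still interlaces, so L\"owner's theorem provides orthogonal
matrices $Q_1$ and $Q_2$ of the same kind for the halves. Put $Z=Q_1\oplus Q_2$
and $W=QZ^\T$. Then
\[
XW-WX=(XQ-QY)Z^\T+Q\,(YZ^\T-Z^\T X)
\]
has rank at most $3$. Since $Q=W(Q_1\oplus Q_2)$, Lemma~\ref{commuting} and
recursion give the bound.
\end{proof}

\section{Fast factorizations}\label{fast}

This section proves the upper bound in~(\ref{main}). It applies
Lemma~\ref{exact} only to matrices of polylogarithmic order, and these borrow
their additional coordinates from the rest of the data.

\subsection{Updates of low rank}

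The first lemma compresses a group of at most $2k$ coordinates to $k$
coordinates. It couples the discarded coordinates to a single vector $g$, which
is nearly invisible to eigenvalues away from the group. The polynomials in the
proof are of the type introduced in~\cite{newman}.

\begin{lemma}\label{compress}
Suppose that $0<\gamma<1$, $t$ is a positive integer,
$\ell=\lceil\log_2(5/\gamma)\rceil$, and $k=1+(2\ell+1)t$. Suppose that $X$ is
diagonal, of order greater than $k$ and at most $2k$, with distinct entries in
$[a,b]\subset[-2,2]$. Suppose that $\|z\|\le1$ and no entry of $z$ vanishes.

Then, there is an orthogonal $Z$, of cost $O(k\ln^62k)$ in dimension $N(2k)$,
such that
\[
Z^\T XZ=\begin{pmatrix}X'&gh^\T\\hg^\T&X''\end{pmatrix},\qquad
Z^\T z=\begin{pmatrix}z'\\0\end{pmatrix}.
\]
Here $X'$ and $X''$ are diagonal, $X'$ has $k$ distinct entries in $[a,b]$, no
entry of $z'$ vanishes, $\|g\|=1$, $\|h\|\le2$, and
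\begin{equation}\label{invisible}
|g^\T(X'-\lambda)^{-1}z'|\le3^{-t}/\gamma
\qquad\text{for all real }\lambda\notin(a-\gamma,b+\gamma).
\end{equation}
\end{lemma}

\begin{proof}
Put $\alpha=a-\gamma$ and $\beta=b+\gamma$, and define polynomials of degree at
most $k-1$ by
\[
P_\pm(x)=\prod_{j=-\ell}^{\ell}\bigl((x-\alpha)\pm2^j(\beta-x)\bigr)^t .
\]
For $x\in[a,b]$, the ratio $(x-\alpha)/(\beta-x)$ lies in $[2^{-\ell},2^\ell]$, and
so within a factor $2$ of one of the numbers $2^j$. Hence $P_+>0$ and
$|P_-|\le3^{-t}P_+$ on $[a,b]$. For $\lambda\notin(\alpha,\beta)$, we have
$(\lambda-\alpha)(\beta-\lambda)\le0$. Hence $P_-(\lambda)\ne0$, and
$\kappa=P_+(\lambda)/P_-(\lambda)$ satisfies $|\kappa|\le1$.

Let $Z_0$ be the Lanczos matrix for $X$ and $u=P_+(X)^{-1}z$, and put
$J=Z_0^\T XZ_0$. Let $J_1$ be the leading $k\times k$ block of $J$, and $J_2$ the
complementary block. Let $Z_1$ and $Z_2$ diagonalize these blocks, and put
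$Z=Z_0(Z_1\oplus Z_2)$. Then $Z^\T XZ$ has the stated form, with
$g=Z_1^\T e_k$. Since $J$ is tridiagonal and $P_+$ has degree less than $k$,
\[
Z_0^\T z=\|u\|\,P_+(J)\,e_1=(y,0),\qquad y=\|u\|\,P_+(J_1)\,e_1 .
\]
The eigenvalues of $J_1$ are simple and lie in $[a,b]$, and its eigenvectors have
nonzero first entries. Thus no entry of $z'=Z_1^\T y$ vanishes.

The polynomial $q(x)=(P_+(x)-\kappa P_-(x))/(x-\lambda)$ has degree at most
$k-2$, so that $e_k^\T q(J_1)e_1=0$. Therefore,
\[
e_k^\T(J_1-\lambda)^{-1}y
=\kappa\,e_k^\T(J_1-\lambda)^{-1}P_-(J_1)\,P_+(J_1)^{-1}y,
\]
which yields~(\ref{invisible}).

Finally, $Z$ diagonalizes $Z_0(J_1\oplus J_2)Z_0^\T$. This matrix differs from
$X$ by a matrix of rank $2$, and its eigenspaces have dimension at most $2$.
Hence $Z$ differs by $O(k)$ rotations from the matrix provided by
Lemma~\ref{exact}.
\end{proof}

The next theorem is the central step. Its proof resembles a multigrid cycle, in
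which the coarse problem is again exactly a rank-one update.

\begin{theorem}\label{update}
Suppose that $X$ is diagonal of order $s$, $B$ is self-adjoint of rank at most
$r$, $\|X\|\le2$, $\|B\|\le2$, $0<\delta\le1/2$, and $p\ge2+\ln(s/\delta)$.

Then, $X+B$ is $\delta$-diagonalized by a matrix of cost $O(s\ln^6p)$ in
dimension $\max(s,Cp^{7/2})$.
\end{theorem}

\begin{proof}
We add the terms of the spectral decomposition of $B$ one at a time, each with
the tolerance $\delta/r$. After scaling by $\pm1/5$, and changing $\delta$ by a
constant factor, we may thus assume that $\|X\|\le1$ and $B=zz^\T$ with
$\|z\|\le1$.

Put $\gamma=\delta/(5s)$. We add $3\gamma j$ to the $j$th smallest entry of $X$.
We also perturb $z$ within the unit ball so that none of its entries vanishes,
changing $zz^\T$ by at most $\gamma$. It now suffices to $\gamma$-diagonalize
$X+zz^\T$. Put
\[
d=\lceil\log_2s\rceil,\qquad t=(d+1)\lceil\log_3(5s/\gamma)\rceil,
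\]
and define $k$ as in Lemma~\ref{compress}. Then $k=O(p^3)$, and
$N(2k+1)=O(p^{7/2})$.

Call a problem $X+zz^\T$ of order at most $s$ {\it admissible} when the entries
of $X$ are distinct and lie in $[-2,2]$, $\|z\|\le1$, no entry of $z$ vanishes,
and the entries of $X$ are divided into groups of at most $2k$, whose convex
hulls $[a_\nu,b_\nu]$ are at mutual distances at least $3\gamma$. Our problem is
admissible, with $\lceil s/(2k)\rceil$ groups. If an admissible problem has one
group, then we diagonalize it by Lemma~\ref{exact}. Otherwise, we take three
steps.

{\it Compression.} We apply Lemma~\ref{compress} to each group with more than $k$
members, obtaining vectors $g_\nu$ and $h_\nu$. We call the first $k$ coordinates
of such a group coarse, and likewise all coordinates of the other groups. On the
coarse coordinates, the matrix is now $X'+z'z'^\T$, with $X'$ diagonal. When we
merge neighboring groups in pairs, this becomes an admissible problem with half
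as many groups, rounded up.

{\it Recursion.} We find a matrix $Q'$ which $\delta'$-diagonalizes the coarse
problem, with a diagonal matrix $\Lambda$, and apply it to the coarse
coordinates. We verify below that $\delta'\le\gamma$. Up to an error $\delta'$,
the whole matrix is now diagonal, except for the blocks $(Q'^\T g_\nu)h_\nu^\T$
and their transposes.

Let $q$ be a column of $Q'$, and $\lambda$ the corresponding entry of $\Lambda$.
Then
\[
\|(X'-\lambda)q+(z'^\T q)\,z'\|\le\delta' .
\]
Suppose that $\lambda$ lies outside $\Omega_\nu=(a_\nu-\gamma,b_\nu+\gamma)$. We
restrict the vector in this inequality to the $\nu$th group, where $X'-\lambda$
has an inverse of norm at most $1/\gamma$. Using~(\ref{invisible}), we obtain
\[
|g_\nu^\T q|\le\theta,\qquad\text{where }\theta=(\delta'+3^{-t})/\gamma .
\]
We replace all these entries of the vectors $Q'^\T g_\nu$ with zeros. There are at
most $s^2$ of them, and $\|h_\nu\|\le2$, so the matrix changes by at most
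$3s\theta$ in the Frobenius norm.

{\it Correction.} The intervals $\Omega_\nu$ are disjoint. The remaining matrix is
therefore the direct sum of a diagonal matrix and one block for each compressed
group. That block occupies the discarded coordinates of the group and the coarse
coordinates with $\lambda\in\Omega_\nu$, and it is diagonal up to a term of rank
at most $2$. The interval $(a_\nu-2\gamma,b_\nu+2\gamma)$ contains just $k$ entries
of $X'$. By interlacing and Weyl's inequality, $\Omega_\nu$ contains at most $k+1$
entries of $\Lambda$. Each block thus has order at most $2k+1$, and we
diagonalize it by Lemma~\ref{exact}.

The total error $\delta''$ is at most $\delta'+3s\theta$, whence
\[
\delta''+3^{-t}\le(5s/\gamma)\,(\delta'+3^{-t}).
\]
The recursion has depth at most $d$, and its last problem has no error. By
induction from that problem upwards, every error is at most
$(5s/\gamma)^d\,3^{-t}\le\gamma$, as required.

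If $s\le2k$, then the cost is $O(s\ln^62k)$ by Lemma~\ref{exact}. Otherwise, there
are $O(s/k)$ groups in all levels together, and each costs $O(k\ln^62k)$. In both
cases, $\ln2k=O(\ln p)$.
\end{proof}

\subsection{Band matrices}

Divide-and-conquer now gives a bound with the factor $\ln2s$.

\begin{lemma}\label{conquer}
Suppose that $T$ is self-adjoint of order $s$ and bandwidth $w$, $\|T\|\le1$,
$0<\delta\le1/2$, and $p\ge2+\ln(s/\delta)$.

Then, $T$ is $\delta$-diagonalized by a matrix of cost $O(s\,(\ln2s)\ln^6p)$ in
dimension $\max(s,Cp^{7/2})$.
\end{lemma}

\begin{proof}
Write $T=(T_1\oplus T_2)+B$, where $T_1$ and $T_2$ are the two halves. Then
$\rank B\le2w$ and $\|B\|\le1$. We treat $T_1$ and $T_2$ recursively, and merge
them using Theorem~\ref{update}, with the same tolerance $\delta/s$ throughout.
Each of the $\lceil\log_2s\rceil$ levels adds at most $\delta/s$ to the error, and
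$O(s\ln^6p)$ to the cost.
\end{proof}

The next lemma separates the two ends of a long band matrix. It will allow us to
replace $\ln n$ with $\ln(1/\epsilon)$.

\begin{lemma}\label{ends}
There is a constant $C_2\ge1$ with the following property. Suppose that
$1/\epsilon\ge10$ is an integer, and $T$ is self-adjoint, of bandwidth $w$ and
order $s\ge C_2\epsilon^{-5}$, with $\|T\|\le1$. Let $E$ and $F$ consist of the
first $w$ and the last $w$ columns of the identity, and put $p=2+3\ln s$.

Then, there are a set $P$ of indices and a matrix $Q$, of cost
$O(s\,(\ln s)\ln^6p)$ in dimension $\max(s,Cp^{7/2})$, which
$2\epsilon$-diagonalizes $T$. Moreover, the rows of $Q^\T E$ outside $P$ form a
matrix of norm at most $\epsilon$, as do the rows of $Q^\T F$ inside $P$.
\end{lemma}

\begin{proof}
Lemma~\ref{conquer} provides $Z$ and $\Lambda=\diag(\lambda_i)$ with
$\|Z^\T TZ-\Lambda\|\le s^{-2}$. For $j\le w$ and $k>s-w$, put
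\[
\psi_{j,k}(x)=\sum_{\lambda_i<x}Z_{j,i}Z_{k,i},\qquad
f(\lambda)=\int_\lambda^2\sgn\psi_{j,k}(x)\,dx .
\]
Since $j\ne k$, the function $\psi_{j,k}$ vanishes at $\pm2$. The function $f$ has
Lipschitz constant $1$, and
\[
\int_{-2}^2|\psi_{j,k}(x)|\,dx=f(Z\Lambda Z^\T)_{j,k}
\le|f(T)_{j,k}|+s^{-3/2},
\]
by the last fact of Subsection~\ref{facts}. The $(j,k)$ entry of any polynomial in
$T$ of degree at most $s/w-2$ vanishes. Jackson's theorem thus gives
$f(T)_{j,k}=O(1/s)$. Hence $\Psi=\sum_{j,k}|\psi_{j,k}|$ has integral at most
$C_3/s$, for a constant $C_3$.

We cut $(-2,2)$ into intervals of length $\epsilon$, and choose in each a point
where $\Psi\le C_3/(\epsilon s)$. These points divide $[-2,2)$ into at most
$5/\epsilon$ half-open windows, of length at most $2\epsilon$. For a window
$\omega$, let $E_\omega$ and $F_\omega$ consist of the rows of $Z^\T E$ and
$Z^\T F$ for which $\lambda_i\in\omega$. The entries of $E_\omega^\T F_\omega$ are
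the increments of the functions $\psi_{j,k}$ across $\omega$. Therefore, if
$C_2\ge2C_3$,
\begin{equation}\label{cross}
\|E_\omega^\T F_\omega\|\le2C_3/(\epsilon s)\le\epsilon^4 .
\end{equation}

Within each window, we rotate into coordinate vectors those left singular vectors
of $E_\omega$ whose singular values exceed $\epsilon^2$, and we place these
coordinates in $P$. There are at most $w$ such vectors for each window, so $O(s)$
rotations suffice in all. Appending them to $Z$ defines $Q$.

The rotated rows of $E_\omega$ outside $P$ form a matrix of norm at most
$\epsilon^2$. By~(\ref{cross}), so do the rotated rows of $F_\omega$ inside $P$.
Stacking the windows gives norms at most
$\epsilon^2\sqrt{5/\epsilon}\le\epsilon$. Finally, replacing each $\lambda_i$ with
the midpoint of its window changes $\Lambda$ by at most $\epsilon$, and yields a
matrix which commutes with the new rotations.
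\end{proof}

We can now prove the upper bound in~(\ref{main}).

\begin{theorem}\label{upper}
Suppose that $T$ is a self-adjoint $n\times n$ matrix of bandwidth $w$,
$\exp(-n^{1/4})\le\epsilon\le1/10$, and $m=\min(n,1/\epsilon)$.

Then, $T$ is $\epsilon\|T\|$-diagonalized by a product of
$O(n\,(\ln m)\,(\ln\ln(1/\epsilon))^6)$ rotations of $\mathbb R^n$.
\end{theorem}

\begin{proof}
We may assume that $\|T\|=1$. Since $O(n^2)$ rotations always suffice, we may also
assume that $n$ exceeds any given constant. Put
$\epsilon'=1/\lceil7/\epsilon\rceil$ and $\ell=\lceil C_2(\epsilon')^{-5}\rceil$.
Every use of the preceding results below has
$p=O(\ln(1/\epsilon))=O(n^{1/4})$. Hence $Cp^{7/2}\le n$, and there are enough
coordinates to borrow.

If $n<\ell$, then $\ln n=O(\ln m)$, and Lemma~\ref{conquer} with $\delta=\epsilon$
gives the result. Otherwise, $m=1/\epsilon$. We divide the indices into
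consecutive intervals with lengths between $\ell$ and $2\ell$, and write
\[
T=(T_1\oplus T_2\oplus\cdots)+B+B^\T .
\]
The only nonzero blocks of $B$ are in the positions $(j,j+1)$. They have the form
$F_jM_jE_{j+1}^\T$, with $\|M_j\|\le1$, in the notation of Lemma~\ref{ends}. We
apply that lemma with the precision $\epsilon'$ to each $T_j$, obtaining $Q_j$ and
$P_j$. This takes $O(n\,(\ln\ell)\ln^6p)$ rotations.

We replace each $Q_j^\T T_jQ_j$ with a diagonal matrix, incurring an error of at
most $2\epsilon'$. We also replace with zeros the rows of $Q_j^\T F_j$ inside
$P_j$ and the rows of $Q_j^\T E_j$ outside $P_j$. This changes each transformed
block of $B$ by at most $2\epsilon'$. These blocks occupy distinct block rows and
distinct block columns, so the whole matrix changes by at most $4\epsilon'$.

What remains is the direct sum of a diagonal matrix and one block for each pair
of adjacent intervals. That block occupies $P_{j+1}$ and the part of the $j$th
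interval outside $P_j$. It has order at most $4\ell$, and is diagonal up to a term
of rank at most $2w$ and norm at most $1$. Theorem~\ref{update}
$\epsilon'$-diagonalizes all these blocks with $O(n\ln^6p)$ rotations. The total
error is at most $7\epsilon'\le\epsilon$.
\end{proof}

\subsection{Analysis and synthesis}

The following corollary measures the precision as~\cite{tygert} does.

\begin{corollary}\label{transform}
Suppose that $T$ is a self-adjoint $n\times n$ matrix of bandwidth $w$ with
distinct eigenvalues, $U$ is an orthogonal matrix of its eigenvectors, and
$\exp(-n^{1/4})\le\epsilon\le1/10$.

Then, some product $Q$ of $O(n\,(\ln n)\,(\ln\ln(n/\epsilon))^6)$ rotations of
$\mathbb R^n$ satisfies $\|Q-U\|\le\epsilon\|T\|/\delta_T$.
\end{corollary}

\begin{proof}
As before, we may assume that $\|T\|=1$ and that $n$ is large. We apply
Lemma~\ref{conquer} with $\delta=\epsilon/(3\sqrt n)$. Let $u_j$ be the columns of
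$U$, with eigenvalues $\lambda_j$. By Weyl's inequality, we can permute the
columns $q_j$ of $Q$ so that $\|(T-\lambda_j)q_j\|\le2\delta$. The component of
$q_j$ orthogonal to $u_j$ then has norm at most $2\delta/\delta_T$. After changing
signs, $\|q_j-u_j\|\le3\delta/\delta_T$, and so
$\|Q-U\|_F\le\epsilon/\delta_T$. The permutation and the signs take at most $2n$
rotations.
\end{proof}

\begin{remark}
For weighted orthonormal polynomials at their Gaussian nodes, \cite{tygert}
expresses synthesis and analysis as $SU^\T$ and $US^{-1}$, with $S$ diagonal.
Corollary~\ref{transform} applies to the factors $U^\T$ and $U$, whatever the
weight. Each rotation takes $O(1)$ operations and words of memory. With unit
roundoff $u$, applying $L\le1/u$ rotations to a vector $v$ adds an error
$O(Lu\|v\|)$, since rotations do not amplify earlier errors. Words of
$O(\ln(n/\epsilon))$ bits therefore suffice for applying these factors.
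\end{remark}

\section{Lower bound}\label{lowersec}

This section shows that the factor $\ln m$ is necessary, already for classical
polynomials. We define $T_0$ to be the tridiagonal $n\times n$ matrix with $0$ on
its diagonal and $1/2$ next to it, which is associated with the Chebyshev
polynomials of the second kind. Its eigenvalues are $\cos(\pi k/(n+1))$, for
$k=1,\dots,n$. Its normalized eigenvectors have the entries
$\sqrt{2/(n+1)}\,\sin(\pi jk/(n+1))$.

When $\epsilon$ exceeds the gaps, a matrix which $\epsilon$-diagonalizes $T_0$
need not be close to any matrix of eigenvectors. The proof of the next theorem
shows that its columns must nevertheless be spread out.

\begin{theorem}\label{lower}
Suppose that $n\ge10$, $0<\epsilon\le1/10$, $m=\min(n,1/\epsilon)$, and $T$ is
self-adjoint with $\|T-T_0\|_F\le b$. Suppose that a product $Q$ of $L$ rotations
$\epsilon\|T\|$-diagonalizes $T$.

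Then,
\begin{equation}\label{lowerbound}
L\ge\frac{n\log_2m}{32}-C_b\,n,
\end{equation}
where $C_b$ depends only on $b$. If $T=T_0$, then $L\ge c\,n\ln m$, where $c>0$ is
an absolute constant.
\end{theorem}

\begin{proof}
Implied constants in this proof may depend on $b$. Let $q_j$ be the columns of
$Q$, and $\lambda_j$ the entries of the associated diagonal matrix. Then
\[
\sum_j\|(T_0-\lambda_j)q_j\|^2\le\bigl((1+b)\,\epsilon\sqrt n+b\bigr)^2=O(n/m).
\]
At least $n/2$ columns therefore satisfy $\|(T_0-\lambda_j)q_j\|=O(m^{-1/2})$.
Consider such a column. Let $\Pi$ be the spectral projection of $T_0$ for the
eigenvalues within $m^{-1/4}$ of $\lambda_j$, so that
$\|(I-\Pi)q_j\|=O(m^{-1/4})$. The function $\arccos$ is H\"older continuous with
exponent $1/2$, so there are $O(n\,m^{-1/8})$ such eigenvalues. Hence
$\|\Pi e_i\|^2=O(m^{-1/8})$ for every $i$, and
\begin{equation}\label{flat}
Q_{i,j}^2\le\bigl(\|\Pi e_i\|+\|(I-\Pi)q_j\|\bigr)^2=O(m^{-1/8}).
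\end{equation}

Following~\cite{ailon}, put $\Phi(Q)=-\sum_{i,j}Q_{i,j}^2\log_2Q_{i,j}^2$. All
terms are nonnegative, so (\ref{flat}) gives
$\Phi(Q)\ge(n/16)\log_2m-O(n)$, whereas $\Phi(I)=0$. A rotation of two columns
preserves, in each row, the sum $\rho$ of the squares of the two entries involved.
The contribution of these entries to $\Phi$ stays between $-\rho\log_2\rho$ and
$-\rho\log_2\rho+\rho$. The numbers $\rho$ sum to $2$ over the rows. Thus each
rotation changes $\Phi$ by at most $2$, which yields~(\ref{lowerbound}).

If $T=T_0$, then no column of $Q$ is a coordinate vector, since
$\|(T_0-\lambda)e_j\|\ge1/2$ for every $\lambda$. The rotations must therefore
touch every coordinate, and so $L\ge n/2$. Combining this
with~(\ref{lowerbound}) yields $(1+2C_b)\,L\ge(n/32)\log_2m$, where $b=0$.
\end{proof}

\begin{remark}
For the normalized Jacobi polynomials with fixed parameters $\alpha,\beta>-1$, the
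formulae in~\cite{tygert} show that the entries in the $k$th row of $T-T_0$ are
$O(1/k)$. Hence $\|T-T_0\|_F$ is bounded independently of $n$, and
(\ref{lowerbound}) holds for each of these families. This includes the Legendre
polynomials, and the associated Legendre functions of any fixed order.
\end{remark}

\begin{remark}
Some restriction on the algorithm is essential in Theorem~\ref{lower}. The
eigenvectors of $T_0$ form a discrete sine transform, and the
preprint~\cite{openai} computes discrete Fourier transforms in $o(n\ln n)$ exact
operations with unrestricted coefficients; see~\cite{ailon26} for a comparison of
the two models. We do not know whether the factor $(\ln\ln(1/\epsilon))^6$
in~(\ref{main}) can be removed.
\end{remark}

\end{document}
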